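\documentclass[12pt]{article}
\usepackage{amssymb, amsfonts, amsthm, amsmath}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}

\newcommand{\cF}{{\cal F}}\newcommand{\cG}{{\cal G}}
\newcommand{\cI}{{\cal I}}\newcommand{\cJ}{{\cal J}}
\newcommand{\cK}{{\cal K}}\newcommand{\cL}{{\cal L}}
\newcommand{\cM}{{\cal M}}\newcommand{\cU}{{\cal U}}
\newcommand{\cV}{{\cal V}}
\newcommand{\E}{{\mathbb E}}\newcommand{\N}{{\mathbb N}}
\renewcommand{\P}{{\mathbb P}}\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\V}{\operatorname{Var}}\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sgn}{\operatorname{sgn}}\newcommand{\He}{\operatorname{He}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Critical Hurst values for ordinal pattern frequencies
in fractional Brownian motion}
\author{Claude}
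\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the Hurst parameter $H$ of fractional Brownian motion
(fBm) can be estimated at the rate $\sqrt n$ from the frequencies of the
ordinal patterns of order $d$. For every $d\geq2$ there is a critical value
$H_d<1$. Below $H_d$, apart from a discrete set of parameters, a function of
the frequencies is $\sqrt n$-consistent and asymptotically normal. Above
$H_d$, every function of the frequencies is slower by a power of $n$, for
almost all $H$.

We show that $H_2=\frac34$ and $H_3=\frac{23}{24}$, and that
$\ln\frac1{1-H_d}$ is of the exact order $d\ln d$. In particular, no fixed
order suffices for all $H$. The Zero Crossing estimator has the best rate
available from patterns of order $2$, but patterns of order $3$ improve on it.
\end{abstract}

\section{Introduction}

Many methods of ordinal time series analysis use the data only through the
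frequencies of the ordinal patterns of some fixed order $d$. Examples are the
permutation entropy \cite{BandtPompe}, the conditional entropy of ordinal
patterns \cite{UnakafovKeller} and the Zero Crossing (ZC) estimator of the
Hurst parameter $H$. For fractional Brownian motion (fBm), Bandt and Shiha
\cite{BandtShiha} computed pattern probabilities of small order, and Sinn and
Keller \cite{SinnKeller08,SinnKeller11} studied their estimation. They showed
that averaging frequencies over spatial and time reversals reduces the risk,
and that for $d=2$ this leaves only the frequency of changes, on which the ZC
estimator is based. They also proved that the averaged frequencies are
asymptotically normal if $H<\frac34$ (see also Ho and Sun \cite{HoSun}).

For $H>\frac34$, Betken et {\it al.} \cite{Betken} proved that the ZC estimator
converges only at the rate $n^{2-2H}$, with a Rosenblatt limit. For quadratic
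variations the same obstacle disappears on passing to second differences
\cite{IstasLang}, and similarly for increment ratios \cite{BardetSurgailis}.
However, not even the signs of second differences are determined by the order
relations between the values. The results just mentioned concern particular
statistics. They leave open whether the slow rate is a defect of the
estimators in use or of the ordinal pattern distribution itself.

We answer this question for every order. There is an even integer $q_d$ such
that estimation at the rate $\sqrt n$ from the frequencies of order $d$ is
possible below
\[
H_d=1-\frac1{2q_d}
\]
and impossible above it, up to exceptional values of $H$. The negative part
concerns the joint distribution of all frequencies, so it applies to every
statistic computed from them. We find $q_2=2$, $q_3=12$ and
$d^{cd}\leq q_d\leq d^{Cd}$ with constants $c,C>0$. Thus, as $H$ tends to $1$,
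the order needed for the rate $\sqrt n$ grows like
$\ln\frac1{1-H}\big/\ln\ln\frac1{1-H}$, up to constant factors.

The paper is organized as follows. Sec.~\ref{drift} states the results and
studies how pattern probabilities react to a linear drift, which is how long
memory appears within a short window. Theorem \ref{rigid} shows that, for
typical $H$, a combination of probabilities which does not react to the drift
does not react to $H$ either. The estimator is constructed in
Sec.~\ref{estim}. In Sec.~\ref{lower} we prove the lower bound, and
Sec.~\ref{values} is devoted to the numbers $q_d$.

Several tools are borrowed. Describing long memory limits by derivatives with
respect to a shift is familiar from Ho and Hsing \cite{HoHsing}. The
differential equations for orthant probabilities are of the kind used by
Plackett \cite{Plackett} and by Koyama and Takemura \cite{KoyamaTakemura}. The
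lower bound uses a theorem of Nourdin, Nualart and Poly \cite{NNP}. Further
sources are named where they are needed.

\section{Ordinal pattern probabilities under a drift}\label{drift}

\subsection{Setting and results}

Under $\P_H$, $H\in{]0,1[}$, let $(X_k)_{k\in\N_0}$ be standard fBm at integer
times. Its increments $Y_k:=X_k-X_{k-1}$ have the autocovariances
\[
\rho_H(k)=\tfrac12\big(|k+1|^{2H}-2|k|^{2H}+|k-1|^{2H}\big).
\]
Throughout, $d\geq2$ and $\eps:=1-H$, and a dot denotes the derivative with
respect to $H$. Let $S_d$ be the set of permutations of $\{0,\ldots,d\}$. The
ordinal pattern $\Pi_d(k)\in S_d$ is the rank order of $(X_k,\ldots,X_{k+d})$.
It is a function $\widetilde\pi(Y_{k+1},\ldots,Y_{k+d})$ of the increments.

\begin{defi}
Let $N_n\in\Z^{S_d}$ count how often each pattern occurs among
$\Pi_d(0),\ldots,\Pi_d(n-1)$, and let
\[
T_n:=\big(N_n,\ \Pi_{d-1}(0),\ \Pi_{d-1}(n)\big).
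\]
An \textit{estimator of order $d$} is a sequence $(g_n(T_n))_{n\in\N}$ with
arbitrary real functions $g_n$. \hfill$\square$
\end{defi}

The two boundary patterns are included so that $T_n$ determines the
frequencies in $X_0,\ldots,X_{n+d-1}$ of all patterns, with any delays, which
span at most $d$ time steps. For $\mu\in\R$ define vectors in $\R^{S_d}$ by
\[
p(H,\mu):=\Big(\P_H\big(\widetilde\pi(Y_1+\mu,\ldots,Y_d+\mu)=r\big)\Big)_{r\in S_d},
\qquad J_q(H):=\partial_\mu^q\,p(H,0),
\]
and write $p(H):=p(H,0)$. These functions are real-analytic. Let $\cM$ be the
field of quotients of real-analytic functions on $]0,1[$.

\begin{defi}
Let $q_d$ be the least $q$ such that $\dot p$ lies in the $\cM$-linear span of
$J_1,\ldots,J_q$, and put $H_d:=1-\frac1{2q_d}$. Let $Q_d$ be the least $q$ such
that this span contains all $J_j$, $j\geq1$. We call $H$ \textit{regular} if
$\frac1{2\eps}\notin\N$ and, for all $q\leq Q_d$, the matrices
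$(J_1,\ldots,J_q)$ and $(J_1,\ldots,J_q,\dot p)$ have the same rank at $H$ as
over $\cM$. \hfill$\square$
\end{defi}

Clearly $Q_d$ is finite, and the non-regular values form a \textit{discrete}
set, that is, one without accumulation points in $]0,1[$. The finiteness of
$q_d$ is not obvious and will follow from Theorem \ref{rigid}. Spatial and time
reversal of patterns both transform $p(H,\mu)$ into $p(H,-\mu)$. They therefore
fix $\dot p\neq0$ and multiply $J_q$ by $(-1)^q$. So only even $q$ are needed to
represent $\dot p$, and $q_d$ is even. Also $q_d\leq q_{d+1}$, since a pattern
of order $d+1$ determines its subpatterns.

\begin{theo}\label{upperthm}
There is an estimator $\widehat H_n$ of order $d$ with the following properties
for all $H$ outside a discrete set.
\begin{enumerate}
\item[\rm(i)] If $H<H_d$, then $\sqrt n(\widehat H_n-H)$ converges in
distribution to $N(0,\sigma_H^2)$ with $0<\sigma_H^2<\infty$.
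\item[\rm(ii)] If $H>H_d$, then $n^{q_d\eps}(\widehat H_n-H)$ converges in
distribution to a non-zero multiple of a Hermite variable of order $q_d$.
\end{enumerate}
\end{theo}

\begin{theo}\label{lowerthm}
For $H>H_d$ put
\[
\kappa=\kappa(H):=\max\big\{q_d\eps,\ \min\{Q_d\eps,\tfrac12\}-\eps\big\}\ <\ \tfrac12 .
\]
If $H$ is regular and $\delta_n=o(n^{-\kappa})$, then the total variation
distance between the distributions of $T_n$ under $\P_H$ and under
$\P_{H+\delta_n}$ tends to $0$.

Consequently, for every estimator $\widetilde H_n$ of order $d$ and almost every
$H>H_d$, the sequence $n^{\theta}(\widetilde H_n-H)$ is not tight under $\P_H$
for any $\theta>\kappa(H)$. In particular, this holds for $\theta=\frac12$.
\end{theo}

\begin{theo}\label{valuethm}
One has $q_2=2$, $Q_2=3$ and $q_3=12$. There is a constant $c>0$ such that, for
all $d\geq2$,
\[
\max\{2(d-1),\,d^{cd}\}\ \leq\ q_d\ \leq\ Q_d\ <\ (2d+4)^{2d}.
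\]
\end{theo}

For $d=2$ this gives $\kappa=2-2H$, so the rate of the ZC estimator cannot be
improved, even with the frequencies that are not averaged over reversals. For
every $d$ one has $\kappa\leq Q_d(1-H)$, so the best possible exponent tends to
$0$ as $H$ tends to $1$.

\subsection{Products of signs}\label{signs}

We identify $a\in\R^{S_d}$ with a function of the pattern and put
$F_a(H,\mu):=a\cdot p(H,\mu)$. An \textit{edge} is a pair $i=(k,l)$ with
$0\leq k<l\leq d$. Let $U_i:=X_l-X_k$, $m_i:=l-k$ and $s_i:=\sgn U_i$. Adding
$\mu$ to all increments adds $\mu m_i$ to $U_i$. For a set $E$ of edges write
$s_E:=\prod_{i\in E}s_i$.

The products $s_E$ span $\R^{S_d}$, and it suffices to use \textit{forests} $E$,
that is, sets without cycles (compare \cite{VarchenkoGelfand}). Indeed, along a
cycle one has $\sum\pm U_i=0$ and hence $\prod(1\pm s_i)=0$. This expresses the
product over the cycle by shorter products.

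For a forest $B$, the covariance matrix $\Sigma_B$ of $U_B=(U_i)_{i\in B}$ is
non-singular. With $\Sigma_{iB}:=\Cov(U_i,U_B)$ put
\[
R_B:=m_B^T\Sigma_B^{-1}m_B,\qquad m_{i|B}:=m_i-\Sigma_{iB}\Sigma_B^{-1}m_B,
\]
where $R_\emptyset=0$ and $m_{i|\emptyset}=m_i$. Note that $R_B>0$ for
$B\neq\emptyset$. If $i\notin B$ and $B\cup i$ is a forest, then
\begin{equation}\label{Rincr}
R_{B\cup i}-R_B=m_{i|B}^2/\V(U_i\mid U_B).
\end{equation}
Let $I_\emptyset:=1$, and for $\sharp B=k\geq1$ define the entire function
\begin{equation}\label{IB}
I_B(\mu):=\mu^k\sum_{(i_1,\ldots,i_k)}\ \prod_{l=1}^k m_{i_l|B_{l-1}}
\int\limits_{0<t_k<\ldots<t_1<1}
e^{-\frac{\mu^2}2\sum_l(R_{B_l}-R_{B_{l-1}})t_l^2}\,dt .
\end{equation}
Here the sum runs over all orderings of $B$, and $B_l:=\{i_1,\ldots,i_l\}$.
Finally, let
\[
\gamma_B:=\dot\Sigma_{ij}-\Sigma_{ij}\ln(m_im_j)\ \text{ if }B=\{i,j\},\ i\neq j,
\qquad\gamma_B:=0\ \text{ if }\sharp B\neq2 .
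\]

For a word $w=(c_1,\ldots,c_k)$ of positive numbers define recursively
\[
L_\emptyset:=1,\qquad
L_w(\mu):=\int_0^\mu e^{-c_1t^2}L_{(c_2,\ldots,c_k)}(t)\,dt .
\]
Let $\cI$ be the real span of all $L_w$. Let $\cJ$ be the real span of all
functions $\mu^je^{-c\mu^2}L_w(\mu)$ with $j\in\N_0$ and $c>0$.

\begin{lem}\label{system}
Let $E$ be a forest and $S(x):=\E_H\prod_{i\in E}\sgn(U_i+x_i)$. For
$B\subset E$ let $G^E_B(\mu)$ be the value of $(\prod_{i\in B}\partial_i)S$ at
$x=\mu m_E$. Then $G^E_E(0)>0$ and
\begin{eqnarray}
(G^E_B)'(\mu)&=&-R_B\,\mu\,G^E_B(\mu)+\sum_{i\in E\setminus B}m_{i|B}\,G^E_{B\cup i}(\mu),
\label{ode}\\
F_{s_E}(H,\mu)&=&\sum_{B\subset E}G^E_B(0)\,I_B(\mu),\label{expand}\\
\dot F_{s_E}(H,\mu)&=&\sum_{B\subset E}\gamma_B\,G^E_B(\mu)
-\mu\sum_{i\in E}m_i\ln(m_i)\,G^E_{\{i\}}(\mu).\label{Hder}
\end{eqnarray}
For all $a$ and $H$ one has $F_a(H,\cdot)\in\cI$ and $\dot F_a(H,\cdot)\in\cJ$.
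\end{lem}

\begin{proof}
With $\phi_B$ denoting the density of $U_B$,
\[
\Big(\prod_{i\in B}\partial_i\Big)S(x)=2^{\sharp B}\phi_B(x_B)\,
\E_H\Big(\prod_{i\in E\setminus B}\sgn(U_i+x_i)\,\Big|\,U_B=-x_B\Big).
\]
At $x=\mu m_E$ the density is a constant multiple of $e^{-R_B\mu^2/2}$, and
$U_i+x_i$ has the conditional mean $\mu m_{i|B}$. This gives (\ref{ode}). Hence
$g_B:=e^{R_B\mu^2/2}G^E_B$ satisfies
\[
g_B'=\sum_{i\in E\setminus B}m_{i|B}\,e^{-(R_{B\cup i}-R_B)\mu^2/2}\,g_{B\cup i}.
\]
Repeated integration from $0$ yields (\ref{expand}). It also shows
$g_B\in\cI$, because by (\ref{Rincr}) every term with $m_{i|B}\neq0$ has
$R_{B\cup i}>R_B$. Thus $G^E_B\in\cJ$ for $B\neq\emptyset$.

For (\ref{Hder}), divide $U_i+x_i$ by the standard deviation $m_i^H$, which does
not change its sign. Then apply the chain rule and Plackett's identity
\cite{Plackett}: the derivative of a normal density with respect to the
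$(i,j)$-th correlation is its mixed derivative in the standardized coordinates
$i$ and $j$. The last assertion follows by linearity.
\end{proof}

\subsection{Combinations which do not react to the drift}

The first part of the next proof is the usual argument for the independence of
iterated integrals (see \cite{DDMS}).

\begin{lem}\label{indep}
$\cI\cap\cJ=\{0\}$.
\end{lem}

\begin{proof}
Let $\cF$ be the field generated over $\R$ by $\mu$ and all $e^{-c\mu^2}$. We
show that the $L_w$ are linearly independent over $\cF$. This suffices, since
elements of $\cI$ have constant coefficients, whereas elements of $\cJ$ have
coefficients tending to $0$ as $\mu\to\infty$.

Suppose that $\sum_wr_wL_w=0$ is a non-trivial relation. Choose it so that the
maximal word length $k$ is minimal and, given this, the number of words of
length $k$ is minimal. Then $k\geq1$, and we may assume $r_{w_0}=1$ for a word
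$w_0$ of length $k$. Differentiation gives
\[
\sum_u\Big(r_u'+\sum_cr_{(c,u)}e^{-c\mu^2}\Big)L_u=0 .
\]
This relation has fewer words of length $k$, so all its coefficients vanish.
Thus $r_w$ is constant for words of length $k$. Taking for $u$ the word $w_0$
without its first letter, we obtain $r_u\in\cF$ whose derivative is a
non-trivial real combination of functions $e^{-c\mu^2}$, $c>0$.

Let $c$ be the largest exponent in this combination, and let $t\to+\infty$. Up to
a non-zero factor and exponentially small terms, $e^{-ct^2}r_u({\rm i}t)$ equals
$e^{-ct^2}\int_0^te^{cs^2}ds$. This function has the divergent asymptotic
expansion
\[
\sum_{j\geq0}\frac{(2j-1)!!}{(2c)^{j+1}}\,t^{-2j-1}.
\]
On the other hand, every non-zero element of $\cF$, evaluated at ${\rm i}t$, is
$e^{c't^2}$ times a rational function of $t$, up to an exponentially small
relative error. Necessarily $c'=c$. But the expansion of a rational function at
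infinity converges, a contradiction.
\end{proof}

\begin{theo}\label{rigid}
Let $\cK(H)$ be the space of all $a\in\R^{S_d}$ for which $F_a(H,\mu)$ does not
depend on $\mu$. In a neighbourhood of each regular value, $\cK(H)$ does not
depend on $H$, and $a\cdot p(H)$ is constant for every $a$ in this space. In
particular, $q_d\leq Q_d<\infty$.
\end{theo}

\begin{proof}
Near a regular value, $\cK(H)$ is the orthogonal complement of
$J_1(H),\ldots,J_{Q_d}(H)$ and has a basis depending analytically on $H$. Let
$a(H)$ be a member of this basis, so that $a(H)\cdot p(H,\mu)=c(H)$ for some
function $c$. Differentiation gives
\[
\dot a(H)\cdot p(H,\mu)-\dot c(H)=-a(H)\cdot\dot p(H,\mu).
\]
By Lemma \ref{system}, the left side belongs to $\cI$ and the right side to
$\cJ$. By Lemma \ref{indep} both vanish. The vanishing of the left side means
$\dot a(H)\in\cK(H)$. As this holds for the whole basis, $\cK(H)$ is locally
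constant. The vanishing of the right side at $\mu=0$ means that $\dot p(H)$ is
orthogonal to $\cK(H)$, which proves the other assertions.
\end{proof}

The proof rests on the fact that every comparison of two values is affected by
the drift, that is, $m_i\neq0$. For the sign of a second difference this fails.

\section{Estimating the Hurst parameter}\label{estim}

\subsection{Variance of the frequencies}

Write $\rho_H(k)=\int_{-\pi}^\pi e^{{\rm i}k\lambda}f_H(\lambda)\,d\lambda$. The
spectral density $f_H$ is a multiple of
$(1-\cos\lambda)\sum_{k\in\Z}|\lambda+2\pi k|^{-2H-1}$. It is smooth and positive
away from $0$. Locally uniformly in $H$, it lies between two constant multiples
of $|\lambda|^{1-2H}$ and satisfies $|\dot f_H|\leq Cf_H\ln(2\pi/|\lambda|)$. We
realize the processes for all $H$ on one probability space, by taking for $Y_k$
the integral of $e^{{\rm i}k\lambda}f_H(\lambda)^{1/2}$ against one Hermitian
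Gaussian white noise.

Let $N_n^{(q)}$ be the projection of $N_n$ onto the $q$-th Wiener chaos, and let
$D_n(\lambda):=\sum_{k=0}^{n-1}e^{{\rm i}k(\lambda_1+\ldots+\lambda_q)}$ for
$\lambda\in[-\pi,\pi]^q$. Then $a\cdot N_n^{(q)}$ is the multiple Wiener integral
with the kernel
\begin{equation}\label{kernel}
D_n(\lambda)\,c_q(\lambda)\prod_{j=1}^qf_H(\lambda_j)^{1/2},
\end{equation}
where
\[
c_q(\lambda):=\frac1{q!}\sum_{k_1,\ldots,k_q=1}^d
e^{{\rm i}\sum_jk_j\lambda_j}\,\partial_{k_1}\cdots\partial_{k_q}
\E_H\,a\big(\widetilde\pi(Y_1+x_1,\ldots,Y_d+x_d)\big)\Big|_{x=0}.
\]
In particular, $c_q(0)=a\cdot J_q(H)/q!$. We use the two bounds
\begin{eqnarray}
\int|D_n(\lambda)|^2\,|\lambda|^2\prod_jf_H(\lambda_j)\,d\lambda&=&O(n),\label{b1}\\
\int|D_n(\lambda)|^2\prod_jf_H(\lambda_j)\,d\lambda&=&
O\big(n^{\max\{2-2q\eps,1\}}\big)\quad\text{if }q\eps\neq\tfrac12 .\label{b2}
\end{eqnarray}
The first holds because $\lambda_j^2f_H(\lambda_j)$ is bounded and
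$\int|D_n|^2d\lambda_j=2\pi n$. The integral in the second equals
$\sum_{k,l=1}^n\rho_H(k-l)^q$. Let $\He_q$ be the monic Hermite polynomial of
degree $q$.

\begin{lem}\label{var}
{\rm(i)} For all $a$, $q$ and $H$,
\[
\Big\|a\cdot N_n^{(q)}-\frac{a\cdot J_q(H)}{q!}\sum_{k=1}^n\He_q(Y_k)\Big\|_2=O(\sqrt n).
\]
{\rm(ii)} As $M\to\infty$, one has
$\sup_nn^{-1/2}\|\sum_{q>M}N_n^{(q)}\|_2\to0$, locally uniformly in $H$.
\end{lem}

\begin{proof}
The difference in (i) has a kernel of the form (\ref{kernel}) whose
trigonometric polynomial vanishes at $0$, so (\ref{b1}) applies.

For (ii), let $v_M(H)$ be the variance of the part of $a(\Pi_d(0))$ in the
chaoses of order above $M$. It is continuous in $H$ and decreases to $0$, hence
locally uniformly by Dini's Theorem. The largest canonical correlation between
two windows at distance $k$ is at most $r(k):=\min\{1,Ck^{-2\eps}\}$. So the
covariance of the corresponding parts is bounded in modulus by
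$r(k)^{M+1}v_M(H)$. The sum of $r(k)^{M+1}$ over $k$ is bounded for large $M$.
\end{proof}

\subsection{Construction of the estimator}

By linear algebra over $\cM$, and after clearing denominators, there is an
analytic function $a:{]0,1[}\to\R^{S_d}$ such that
\[
a\cdot J_1=\ldots=a\cdot J_{q_d-1}=0,\qquad b:=a\cdot\dot p\not\equiv0 .
\]
We may average $a$ over spatial and time reversal, so that only the averaged
frequencies of \cite{SinnKeller08} enter. Let $\widehat H_n$ be a zero of
\[
\psi_n(h):=a(h)\cdot\big(N_n/n-p(h)\big)
\]
nearest to the ZC estimate. If there is no such zero, use the ZC estimate itself.

\begin{proof}[Proof of Theorem \ref{upperthm}]
Let $H$ be regular with $b(H)\neq0$. By ergodicity, $N_n/n\to p(H)$ and the ZC
estimate tends to $H$ almost surely. Hence $\psi_n$ and its derivative converge
locally uniformly, and the limit has a zero at $H$ with slope $-b(H)$.
Eventually $\psi_n$ has exactly one zero in a fixed small neighbourhood of $H$.
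This zero tends to $H$ and equals $\widehat H_n$. The mean value theorem gives
\[
\widehat H_n-H=\frac{W_n}{n\,(b(H)+o(1))},\qquad W_n:=a(H)\cdot(N_n-np(H)).
\]

Let $H>H_d$. Since $b(H)\neq0$, one has $a(H)\cdot J_{q_d}(H)\neq0$. By Lemma
\ref{var} and (\ref{b2}), $W_n$ is a non-zero multiple of
$\sum_{k=1}^n\He_{q_d}(Y_k)$ up to an error $o(n^{1-q_d\eps})$ in $L^2$. Since
$q_d\eps<\frac12$, this sum divided by $n^{1-q_d\eps}$ converges in distribution
to a Hermite variable of order $q_d$ \cite{DobrushinMajor,Taqqu}. This proves (ii).

Let $H<H_d$. For each $q$, either $c_q(0)=0$, or $q\geq2$ and $q\eps>\frac12$.
Let $\chi$ be a smooth even function with values in $[0,1]$ which vanishes near
$0$ and equals $1$ for $|\lambda|\geq\eta$. Write $f=f_H$, and let $f^\eta$ be
its restriction to $[-\eta,\eta]$. Replacing $f^{1/2}$ by $\chi f^{1/2}$ in
(\ref{kernel}) causes an error whose variance is at most
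\[
Cn\big(\|\lambda^2f^\eta\|_\infty+\|\lambda^2f\|_\infty\|f^\eta\|_1\big)
\qquad\text{or}\qquad
Cn\,\|f^\eta\|_{\frac q{q-1}}\|f\|_{\frac q{q-1}}^{q-1}
\]
in the two cases. The first bound follows like (\ref{b1}), and the second from
Young's convolution inequality. The last norms are finite because
$q\eps>\frac12$. In both cases the factor of $n$ tends to $0$ with $\eta$.

Together with Lemma \ref{var} (ii), this shows that $W_n/\sqrt n$ can be
approximated in $L^2$, uniformly in $n$, by normalized sums of a centred
polynomial in $d$ successive values of a Gaussian process with the smooth
spectral density $\chi^2f$. That process has summable autocovariances. So these
sums are asymptotically normal and their variances converge
(\cite{Arcones}, Theorem 4). The same then holds for $W_n/\sqrt n$. The limit
variance is positive by the Cram\'er--Rao inequality, since $b(H)\neq0$ and the
Fisher information of $(Y_1,\ldots,Y_{n+d-1})$ is $O(n)$ (see \cite{Cohen}).
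\end{proof}

\section{A lower bound for all estimators}\label{lower}

In this Section, $H>H_d$ is regular and $h_n:=H+\delta_n$ with
$\delta_n=o(n^{-\kappa})$. Convergence in distribution does not suffice for
Theorem \ref{lowerthm}, because an estimator might use the exact integer values
of the counts. We first compare the counts after adding noise, and then show
that the noise can be removed.

\subsection{Frequencies with noise}

For a random vector $V$, let $\Gamma(V)$ be the Gram matrix of the Malliavin
derivatives of its components. We need the following result of Nourdin, Nualart
and Poly \cite{NNP}.

\begin{lem}\label{NNPlem}
Let $V_n$ be centred random vectors of a fixed dimension, with components in the
sum of the first $M$ Wiener chaoses. If $V_n$ converges in distribution and
$\liminf_n\E\det\Gamma(V_n)>0$, then the limit has a density and the convergence
holds in total variation.
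\end{lem}

Let $e_n:=(Y_1,\ldots,Y_{d-1},Y_{n+1},\ldots,Y_{n+d-1})$. This vector determines
the two boundary patterns. Let $G$ and $G'$ be standard normal vectors,
independent of each other and of the process.

\begin{lem}\label{noisy}
There is an invertible matrix $A$ such that, for every $\eta>0$, the total
variation distance between the distributions of
\begin{equation}\label{noisyvec}
\big(N_n+\eta\sqrt n\,A^{-1}G,\ e_n+\eta G'\big)
\end{equation}
for the parameters $H$ and $h_n$ tends to $0$.
\end{lem}

\begin{proof}
\textit{Step 1: Coordinates.} Let $l_1<\ldots<l_\nu=Q_d$ be the values of $q$ at
which the rank of $(J_1,\ldots,J_q)$ increases. For $h$ near $H$ choose vectors
$a_1(h),\ldots,a_\nu(h)$, analytic in $h$, with
\[
a_i(h)\cdot J_q(h)=0\ \text{ for }1\leq q<l_i,\qquad a_i(h)\cdot J_{l_i}(h)=l_i!\,.
\]
Complete them by a basis $(a_i)_{i>\nu}$ of $\cK(h)$, and put $l_i:=\infty$ for
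$i>\nu$. By Theorem \ref{rigid}, this basis can be chosen independent of $h$. Let
$A(h)$ be the invertible matrix with the rows $a_i(h)$, and put
\[
A:=A(H),\qquad b_i:=n^{\max\{1-l_i\eps,\,1/2\}},\qquad D:={\rm diag}(1/b_i).
\]
Fix $M\geq Q_d$. Let $P^h$ be $\sum_{q=1}^MN_n^{(q)}$ for the parameter $h$, and let
\[
Z^h:=DA\big(np(h)-np(H)+P^h\big).
\]
By Lemma \ref{var} (i) and (\ref{b2}), $Z^H$ is bounded in $L^2$. Let $s$ be the
number of indices with $l_i\eps<\frac12$. For the same reasons,
\begin{equation}\label{slow}
\|Z^H_i-\Xi_i\|_2\to0\ \text{ for }i\leq s,\qquad\text{where }\
\Xi_i:=n^{l_i\eps-1}\sum_{k=1}^n\He_{l_i}(Y_k).
\end{equation}

\textit{Step 2: $Z^{h_n}-Z^H$ tends to $0$ in $L^2$.} Consider first the mean of
$Z_i^{h_n}$. If $l_i\leq q_d$, it is $O(|\delta_n|n^{q_d\eps})=o(1)$. If
$q_d<l_i<\infty$, then $a_i(H)\cdot\dot p(H)=0$, and the mean is
\[
O\big(\delta_n^2\,n^{\min\{Q_d\eps,1/2\}}\big)=O(\delta_n^2\,n^{\kappa+\eps})=o(1),
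\]
because $\kappa\geq\eps$. If $l_i=\infty$, the mean is $0$ by Theorem \ref{rigid}.

Next, the matrix $AA(h_n)^{-1}-{\rm Id}$ is $O(|\delta_n|)$, and its rows with
$i>\nu$ vanish. For $i\leq\nu$ and all $j$ one has $b_j/b_i\leq n^\kappa$. Hence
$DAA(h_n)^{-1}D^{-1}$ tends to the identity, and it remains to show
\begin{equation}\label{remain}
\|a_i(h_n)\cdot P^{h_n}-a_i(H)\cdot P^H\|_2=o(b_i).
\end{equation}
Choose a small $\tau>0$ with $M\tau<\kappa$ such that $H+\tau$ is regular. For
$|h-H|\leq\tau/2$, both $f_h^{1/2}$ and its derivative in $h$ are bounded in
modulus by $Cf_{H+\tau}^{1/2}$. The polynomial $c_q$ belonging to $a_i(h)$ and
its derivative in $h$ are bounded. For $q<l_i$ they vanish at $0$ and are bounded
by $C|\lambda|$. Differentiate (\ref{kernel}) in $h$, and apply (\ref{b1}) and
(\ref{b2}) with the parameter $H+\tau$. This bounds the left side of
(\ref{remain}) by $C|\delta_n|\,b_i\,n^{M\tau}=o(b_i)$.

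\textit{Step 3: $\E\det\Gamma(\Xi_1,\ldots,\Xi_s)$ stays away from $0$.} For
$j\in\N_0$ let $x_k:=n^{-\eps}(k/n)^j$, $1\leq k\leq n$. Summation by parts bounds
its Fourier transform by $|\widehat x(\lambda)|\leq Cn^{-\eps}\min\{n,|\lambda|^{-1}\}$.
So $\int|\widehat x|^2/f_H$ is bounded in $n$. Therefore there are
Cameron--Martin directions $u_j$, with norms bounded in $n$, such that
$\partial_{u_j}Y_k=n^{-\eps}(k/n)^j$ for $1\leq k\leq n$. Put
\[
\Theta:=\det\big(\partial_{u_{l_j-1}}\Xi_i\big)_{i,j\leq s}.
\]
The Cauchy--Schwarz inequality for Gram determinants gives
$\Theta^2\leq C\det\Gamma(\Xi_1,\ldots,\Xi_s)$. Now $\Theta$ is a polynomial in
$Y_1,\ldots,Y_n$ of degree at most $L:=\sum_{i\leq s}(l_i-1)$, and
\[
\frac1{L!}\,\partial_{u_1}^L\Theta
=\det\Big(\frac{l_i}n\sum_{k=1}^n(k/n)^{l_i+l_j-2}\Big)_{i,j\leq s}
\longrightarrow\det\Big(\frac{l_i}{l_i+l_j-1}\Big)_{i,j\leq s}.
\]
The limit is a positive multiple of the Gram determinant of distinct monomials
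on $[0,1]$, so it is not $0$. Gaussian integration by parts gives
$|\E\,\partial_{u_1}^L\Theta|\leq\sqrt{L!}\,\|u_1\|^L\|\Theta\|_2$. Hence
$\liminf\E\Theta^2>0$.

\textit{Step 4: Conclusion.} For $h\in\{H,h_n\}$ let
$V^h:=(Z^h+\eta\sqrt n\,DG,\ e_n+\eta G')$, with $e_n$ taken for the parameter
$h$. These vectors are bounded in $L^2$, their means tend to $0$, and
$V^{h_n}-V^H\to0$ in $L^2$. Each coordinate except the first $s$ carries its own
noise of variance $\eta^2$. If there are $r$ such coordinates, taking a Schur
complement yields
\[
\det\Gamma(V^h)\geq\eta^{2r}\det\Gamma(Z^h_1,\ldots,Z^h_s).
\]
On a finite sum of chaoses, the $L^2$ norm controls all moments of the Malliavin
derivative. So (\ref{slow}) and Steps 2 and 3 give
$\liminf\E\det\Gamma(V^h)>0$. Along any subsequence on which $V^H$ converges in
distribution, $V^{h_n}$ has the same limit. By Lemma \ref{NNPlem} both converge
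in total variation; the means do not matter, since the limit has a density. Thus
the distance between the distributions of $V^H$ and $V^{h_n}$ tends to $0$.

An affine map which does not depend on $h$ transforms $V^h$ into the vector
(\ref{noisyvec}) with $np(h)+P^h$ in place of $N_n$. Conditioning on the process
shows that this replacement changes the distribution by at most
$C\eta^{-1}n^{-1/2}\|\sum_{q>M}N_n^{(q)}\|_2$ in total variation. Let
$M\to\infty$ and use Lemma \ref{var} (ii).
\end{proof}

\subsection{Removing the noise}

Consider the directed graph with vertex set $S_{d-1}$ in which each $r\in S_d$
is an arrow from the pattern of its first $d$ values to that of its last $d$
values. The sequence $\Pi_d(0),\ldots,\Pi_d(n-1)$ is a walk from $\Pi_{d-1}(0)$ to
$\Pi_{d-1}(n)$. Conversely, every walk is realized by a non-empty open set of
increment sequences, since values can be inserted one after another. The graph
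is strongly connected, and the increasing pattern is a loop.

Let $\Lambda$ be the lattice of all $z\in\Z^{S_d}$ with coordinate sum $0$ and
with equal inflow and outflow at every vertex. Given the two boundary patterns,
$N_n$ lies in one coset of $\Lambda$. We write $T_n+z$ for the result of adding
$z$ to $N_n$. The next proof uses the classical extraction of a Bernoulli part
(see \cite{McDonald}).

\begin{lem}\label{lattice}
The total variation distance between the distributions of $T_n$ and $T_n+z$
under $\P_h$ is at most $C|z|/\sqrt n+o(1)$, uniformly for $z\in\Lambda$ and $h$
near $H$.
\end{lem}

\begin{proof}
Let $z$ belong to a fixed basis of $\Lambda$. Take a closed walk which uses every
arrow so often that its count vector $y$ and the vector $y+z$ are strictly
positive. By Euler's Theorem, $y+z$ is the count vector of a closed walk, too.
Start both walks at the increasing vertex and append loops, so that their length
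is the same for all basis vectors. They are realized by open sets $O_z$ and
$O_z'$ of increment sequences of a common length $L$. The first $d-1$ and the
last $d-1$ entries of these sequences are positive.

Since $H>\frac12$, the density $f_h$ is bounded below. Hence we can write
$Y_k=Y_k'+\xi_k$, where the $\xi_k$ are independent $N(0,\sigma^2)$ variables with
a fixed $\sigma>0$, and $Y'$ is an independent stationary Gaussian process whose
spectral density is still bounded below. Divide $\{1,\ldots,n+d-1\}$ alternately
into separators of length $d$ and blocks of length $L$. Begin and end with a
separator, allowing the last one to be longer. Condition on $Y'$ and on all
$Y_k$ in the separators. Then the boundary patterns are fixed, and $N_n$ is a
constant plus a sum of independent contributions of the blocks.

Call a block good if $|Y_k'|\leq1$ on it and the $d$ increments on either side of
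it are positive. These events have probability bounded below, and their
covariances tend to $0$ with the distance, uniformly in $h$. By Chebyshev's
inequality there are at least $cn$ good blocks, with probability $1-o(1)$.

A good block falls into each of $O_z$ and $O_z'$ with conditional probability at
least $c'>0$. In both cases all windows meeting the block and a separator are
increasing, so the two contributions differ by exactly $z$. We may therefore
generate the contribution of a good block, with probability $2c'$, by a fair coin
choosing between these two values. A binomial distribution with parameters $j$
and $\frac12$ has distance at most $C/\sqrt{j+1}$ from its shift by $1$. So, given
at least $cn$ good blocks, a shift by $z$ changes the conditional distribution of
$N_n$ by at most $C/\sqrt n$. The conditioning is the same for all basis vectors.
The triangle inequality, applied conditionally, gives the assertion.
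\end{proof}

\begin{proof}[Proof of Theorem \ref{lowerthm}]
Project $x\in\R^{S_d}$ onto the span of $\Lambda$ and round down its coordinates
in a basis of $\Lambda$. This defines $[x]\in\Lambda$ with $[x+z]=[x]+z$ for
$z\in\Lambda$ and $|[x]|\leq C(1+|x|)$. For each pair $\omega$ of boundary
patterns fix a point $x_\omega$ of the corresponding coset. Given a value $(x,e)$
of (\ref{noisyvec}), read $\omega$ from $e$ and return
$(x_\omega+[x-x_\omega],\omega)$.

The probability that $\omega$ is not the true pair tends to $0$ with $\eta$,
uniformly in $n$ and in $h$ near $H$. If it is the true pair, the result is
$T_n+[\eta\sqrt nA^{-1}G]$. By Lemma \ref{lattice}, the distribution of this
vector is within $C\eta+o(1)$ of that of $T_n$. Now apply Lemma \ref{noisy}, and
let first $n\to\infty$ and then $\eta\to0$. This proves the first assertion.

For the second, let $\delta_n:=n^{-\theta'}$ with $\theta'>0$ rational, and put
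$\beta_n(h):=\P_h(|\widetilde H_n-h|<\delta_n/2)$. It suffices to show that the
set $\Omega$ of regular $h>H_d$ with $\kappa(h)<\theta'$ and $\beta_n(h)\to1$ has
Lebesgue measure $|\Omega|=0$. The events defining $\beta_n(h)$ and
$\beta_n(h+\delta_n)$ are disjoint. So the first assertion gives
$\beta_n(h+\delta_n)\to0$ on $\Omega$. On the other hand, translation is
continuous in $L^1$, whence $\int_\Omega\beta_n(h+\delta_n)\,dh\to|\Omega|$.
\end{proof}

\section{The critical values}\label{values}

In this Section we prove Theorem \ref{valuethm}.

\subsection{Reduction to a linear system}

Orthant probabilities have no closed form in general, but they drop out of the
computation of $q_d$.

\begin{lem}\label{linsys}
The number $q_d$ is the least even $q$ for which the equations
\begin{equation}\label{lin}
\sum_{j=2,4,\ldots,q}\alpha_j\,I_B^{(j)}(0)=\gamma_B,
\end{equation}
where $B$ runs through the forests with an even number of edges, have a solution.
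\end{lem}

\begin{proof}
By (\ref{expand}) and (\ref{Hder}), the relation $\dot p=\sum_j\alpha_jJ_j$ means
\[
\sum_{B\subset E}G_B^E(0)\Big(\sum_j\alpha_jI_B^{(j)}(0)-\gamma_B\Big)=0
\]
for all forests $E$. Since $G_E^E(0)>0$, induction on $\sharp E$ shows that this
is equivalent to (\ref{lin}) for all forests $B$. If $\sharp B$ is odd, then $I_B$
is an odd function and the equation is trivial.
\end{proof}

All entries of (\ref{lin}) are rational functions of the quantities
$z_\ell:=\ell^{2H}$, where $\ell\leq d$ is prime. By unique factorization, these
functions of $H$ are algebraically independent over $\R$. Hence we may decide the
solvability of (\ref{lin}) with the $z_\ell$ as \textit{independent variables}.
The matrices $\Sigma_B$ then need not be positive definite.

For $B=\{i,j\}$ and a function $\varphi$ put
\[
\cL_B[\varphi]:=m_im_{j|i}\int_0^1\varphi\big(R_i+t^2(R_B-R_i)\big)dt
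+m_jm_{i|j}\int_0^1\varphi\big(R_j+t^2(R_B-R_j)\big)dt .
\]
By (\ref{IB}), $I_B'(\mu)=\mu\,\cL_B[e^{-x\mu^2/2}]$, with $\cL_B$ acting on the
variable $x$. So $I_B^{(2k+2)}(0)$ is $\cL_B[x^k]$ times a non-zero constant
depending only on $k$. The equations (\ref{lin}) for pairs therefore read
\begin{equation}\label{pairs}
\cL_B[\varphi]=\gamma_B,
\end{equation}
with one unknown polynomial $\varphi$ of degree less than $q/2$.

\begin{lem}\label{linear}
If (\ref{lin}) is solvable for the pairs $\{(0,1),(j,j+1)\}$, $1\leq j<d$, then
$q\geq2(d-1)$.
\end{lem}

\begin{proof}
For $d=2$ this is clear, so let $d\geq3$. Put
\[
x_j:=\frac2{1+\rho_H(j)},\qquad y_j:=\frac{\dot\rho_H(j)}{2(1-\rho_H(j))}.
\]
By (\ref{pairs}), the polynomial $x\mapsto\int_0^1\varphi(1+t^2(x-1))\,dt$ takes
the value $y_j$ at $x_j$. If $q<2(d-1)$, its degree is at most $d-3$, and hence
\[
\sum_{j=1}^{d-1}\frac{y_j}{\prod_{k\neq j}(x_j-x_k)}=0 .
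\]
By analytic continuation this identity holds for large real $H$. As
$H\to\infty$, one has $x_{j+1}/x_j\to0$ and $y_j\to-\ln(j+1)$. So the sum,
multiplied by $x_1\cdots x_{d-2}$, tends to $\pm(\ln d-\ln(d-1))\neq0$. This is a
contradiction.
\end{proof}

\subsection{Ordinal patterns of order \textit{d}=2 and \textit{d}=3}

We write $kl$ for the edge $(k,l)$. The function $F_{s_B}$ does not change if $B$
is shifted or reflected in time. Moreover, for $j<k<l$,
\begin{equation}\label{triangle}
s_{jk}s_{jl}+s_{kl}s_{jl}=1+s_{jk}s_{kl}.
\end{equation}
For $d=2$, the functions $F_a$ are therefore spanned by $1$, $F_{s_{01}s_{12}}$,
$2\Phi(\mu)-1$ and $2\Phi(2^{\eps}\mu)-1$, where $\Phi$ is the standard normal
distribution function. The second of these is even and has a non-zero second
derivative at $0$. The last two are odd, and their pairs of first and third
derivatives at $0$ are linearly independent. Thus $q_2=2$ and $Q_2=3$.

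For $d=3$, the non-empty even forests are the $15$ pairs of edges. By the
symmetries and (\ref{triangle}), it suffices to impose (\ref{pairs}) for
\[
\begin{array}{lll}
B_1=\{01,12\},&B_2=\{01,23\},&B_3=\{02,13\},\\
B_4=\{12,03\},&B_5=\{01,13\},&B_6=\{01,03\}.
\end{array}
\]
With $w_B:=\cL_B[1]$, define columns indexed by these six pairs by
\[
C_j:=\big((2j+1)\,\cL_B[(x-1)^j]/w_B\big)_B,\qquad C_*:=(\gamma_B/w_B)_B .
\]
The equality $q_3=12$ follows once we show that neither of the determinants
\begin{equation}\label{dets}
\det(C_0,\ldots,C_5),\qquad\det(C_0,\ldots,C_4,C_*)
\end{equation}
vanishes identically in $(z_2,z_3)$. Let $(z_2,z_3)\to(1,4)$. Then the
autocovariances at lags $1$ and $2$ tend to $-\frac12$ and $\frac32$. For edges of
length $1,2,3$ the numbers $R_i$ tend to $1,4,\frac94$. For $B_1,\ldots,B_6$ the
numbers $w_B$ tend to $3,-1,-4,6,-1,-\frac12$.

\paragraph{The last two rows.} With $v:=(z_3-z_2-1)/2$ one has
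\[
R_{B_5}=R_{B_6}=\frac{z_2-4v+4}{z_2-v^2}=:1+R,
\]
and $|R|\to\infty$. In these two rows the entry of $C_j$ is
\[
R^j+\frac{2j}{2j-1}\,y_B\,R^{j-1}+O(|R|^{j-2}).
\]
Here $y_B$ is the mean of the two numbers $R_i-1$, $i\in B$, with the weights
occurring in $\cL_B$. It tends to $6$ for $B_5$ and to $\frac{15}4$ for $B_6$.
Hence the minor of these rows in the columns $C_j,C_k$, $j<k$, is of the exact
order $|R|^{j+k-1}$. The column $C_*$ and the first four rows stay bounded. In the
Laplace expansions of (\ref{dets}) along the last two rows, the largest minors
are thus those in the columns $C_4,C_5$ and $C_3,C_4$, respectively. It remains to
show that, in the first four rows, the limits of $(C_0,C_1,C_2,C_3)$ and of
$(C_0,C_1,C_2,C_*)$ are non-singular.

\paragraph{The first four rows.} In the limit, the entries of the $C_j$ are
rational, and those of $C_*$ are rational combinations of $\ln2$ and $\ln3$. These
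logarithms are linearly independent over the rationals, so we may replace $C_*$
by the column $C_{**}$ of the coefficients of $\ln3$. Direct evaluation gives
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|ccccc}
&R_B&C_0&C_1&C_2&C_3&C_{**}\\\hline
B_1&4&1&3&9&27&0\\
B_2&\frac45&1&-\frac15&\frac1{25}&-\frac1{125}&-4\\
B_3&\frac{16}5&1&\frac{41}5&\frac{941}{25}&\frac{18269}{125}&-1\\
B_4&\frac{13}4&1&\frac72&\frac{433}{48}&\frac{169}8&0
\end{array}
\]
The three columns
\[
C_2-\tfrac{14}5C_1-\tfrac35C_0,\qquad C_3-\tfrac{14}5C_2-\tfrac35C_1,\qquad
C_{**}-\tfrac54(C_1-3C_0)
\]
vanish in the rows $B_1,B_2$. In the rows $B_3,B_4$ they equal
\[
\big(\tfrac{352}{25},-\tfrac{331}{240}\big),\qquad
\big(\tfrac{896}{25},-\tfrac{187}{30}\big),\qquad
\big(-\tfrac{15}2,-\tfrac58\big).
\]
The first of these vectors is proportional to neither of the other two. Hence
$q_3=12$ and $H_3=\frac{23}{24}$.

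\subsection{Limit behaviour}

The upper bound is a multiplicity estimate of the type given by Bertrand and
Beukers \cite{BertrandBeukers}.

\begin{lem}
$Q_d<(2d+4)^{2d}$.
\end{lem}

\begin{proof}
By Cayley's formula there are at most $(d+2)^d$ forests on $d+1$ points. So there
are $K\leq(2d+4)^d$ functions $G^E_B$. For a fixed regular $H$, they solve the
linear system (\ref{ode}), which we write as $y'=\Psi(\mu)y$. The entries of
$\Psi$ are polynomials of degree at most $1$. Some function
$F_a(H,\mu)-F_a(H,0)$ vanishes at $0$ to the exact order $Q_d$. It has the form
$v_0y$ with a constant row vector $v_0$, since $G^\emptyset_\emptyset=1$.

For every solution $y$ one has $(v_0y)^{(j)}=v_jy$, where $v_{j+1}:=v_j'+v_j\Psi$.
The degree of $v_j$ is at most $j$. Let $k$ be the dimension of the space of all
functions $v_0y$. Choose a fundamental matrix whose last $K-k$ columns are
annihilated by $v_0$, and whose first $k$ columns yield functions with distinct
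orders of vanishing $o_1,\ldots,o_k$ at $0$. One of these orders is $Q_d$.

The Wronskian of these $k$ functions is not identically $0$, and it vanishes at
$0$ to order at least $\sum o_i-\binom k2$. Since the fundamental matrix is
invertible, each maximal minor of the matrix with the rows $v_0,\ldots,v_{k-1}$ is
this Wronskian times an analytic function, and some minor is not identically $0$.
Its degree is at most $\binom k2$. Hence $Q_d\leq\sum o_i\leq k(k-1)<K^2$.
\end{proof}

For the lower bound we vary one of the independent variables. We show that the
last coefficient of a solution of (\ref{lin}) must have very many zeros, whereas
its degree is controlled by $q$.

\begin{lem}
There is a constant $c>0$ such that $q_d\geq d^{cd}$ for all $d\geq2$.
\end{lem}

\begin{proof}
Since $q_d\geq2$ is non-decreasing, Bertrand's postulate allows us to assume that
$d$ is a large prime. Let $e:=(0,1)$ and $e':=(d-1,d)$. A \textit{matching} is a set
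$A$ of edges whose endpoints are all distinct and lie in $\{2,\ldots,d-2\}$. Put
$E_A:=A\cup\{e,e'\}$. The variable $z_d$ enters $\Sigma_{E_A}$ only through
$t:=\Cov(U_e,U_{e'})$, which we use as a variable in place of $z_d$. For primes
$\ell<d$ write $z_\ell=\exp(x_\ell)$. We regard all quantities as rational
functions of $t$ over the field of germs of meromorphic functions of $x=(x_\ell)$
at $0$.

\textit{Step 1: Degenerate covariance matrices.} At $x=0$, the matrices
$\Sigma_{A\cup e}$ and $\Sigma_{A\cup e'}$ are identity matrices. Let $\sigma_A$
and $\sigma_A'$ be the square roots, close to $1$, of
$1-\Sigma_{eA}\Sigma_A^{-1}\Sigma_{Ae}$ and $1-\Sigma_{e'A}\Sigma_A^{-1}\Sigma_{Ae'}$.
The polynomial $\det\Sigma_{E_A}$ in $t$ has the two zeros
$\Sigma_{eA}\Sigma_A^{-1}\Sigma_{Ae'}\pm\sigma_A\sigma_A'$, which equal $\pm1$ at
$x=0$. Denote by $\zeta_A$ the zero with the minus sign.

For $k=\prod\ell^{\nu_\ell}<d$ put $\omega(k):=\sum\nu_\ell x_\ell$. An edge of
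length $k$ has the variance $1+\omega(k)+O(|x|^2)$. Define the linear forms
\[
g_k:=\omega(k)-\omega(k-1)+\omega(d-1-k)-\omega(d-k),\qquad2\leq k\leq d-2 .
\]
For $(k,l)\in A$ one obtains $\Cov(U_e+U_{e'},U_{(k,l)})=\frac12(g_l-g_k)+O(|x|^2)$.
Therefore
\begin{equation}\label{zeta}
\zeta_A=-1+\tfrac12|\Sigma_{eA}+\Sigma_{e'A}|^2+O(|x|^3)
=-1+\tfrac18\sum_{(k,l)\in A}(g_l-g_k)^2+O(|x|^3).
\end{equation}

\textit{Step 2: Many of the $\zeta_A$ are distinct.} Call a prime large if it
exceeds $d^{9/10}$. Let $\cV$ be the set of all $k\in\{2,\ldots,d-2\}$ with a large
prime factor. By Mertens' Theorem, $\sharp\cV=(\ln\frac{10}9+o(1))d$, which is at
least $d/10$ for large $d$. If $\ell$ is the large prime factor of $k\in\cV$, then
$\ell$ divides neither $k-1$ nor $d-k$, so $x_\ell$ occurs in $g_k$. Each $g_k$
involves at most four large primes.

Let $\Delta:=\lfloor\sqrt d\rfloor$. Choose a maximal set $\cG$ of edges on $\cV$
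such that every vertex has degree at most $\Delta$ and the quadratic forms
$(g_l-g_k)^2$, $(k,l)\in\cG$, are linearly independent. Let $\cU$ be the set of
vertices of degree less than $\Delta$, and let $r$ be the rank of
$\{g_k:k\in\cU\}$. The forms $(g_l-g_k)^2$ with $k,l\in\cU$ span a space of
dimension at least $\binom r2$. By maximality, this space is contained in one of
dimension $\sharp\cG\leq d^{3/2}$. Hence $r=O(d^{3/4})$.

A basis chosen among the $g_k$, $k\in\cU$, involves at most $4r$ large primes, and
every element of $\cU$ is a multiple of one of them. So
$\sharp\cU\leq4rd^{1/10}=o(d)$, and consequently $\sharp\cG\geq d\Delta/25$.

Let $K$ be the largest even integer not exceeding $d/100$. If $K$ disjoint edges
of $\cG$ are chosen one after another, at most $2K\Delta\leq\sharp\cG/2$ edges are
excluded at each step. So the number of matchings $A\subset\cG$ with $K$ edges is
at least
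\[
(\sharp\cG/2)^K/K!\ \geq\ (2\Delta)^K .
\]
By (\ref{zeta}), distinct matchings in $\cG$, of any size, have distinct $\zeta_A$.

\textit{Step 3: The degree of a solution.} Keep in (\ref{lin}) only the pairs of
Lemma \ref{linear} and the sets $E_A$ for the matchings $A\subset\cG$ with $K$
edges. Let $q\leq q_d$ be the least even number for which this system is
solvable. By Lemma \ref{linear}, $q\geq K+2$.

By (\ref{IB}), the coefficients in the row of $B$ are polynomials of degree at
most $q$ in the quantities $m_{i|B'}$ and $R_{B'}$ with $B'\subset B$. Each of
these quantities is a polynomial of degree at most $2$ in $t$, divided by
$\det\Sigma_{B'}$. At most $2^K$ of these determinants depend on $t$, and they have
degree $2$. Further, $\gamma_B$ has degree at most $1$. After clearing
denominators, every row thus consists of polynomials in $t$ of degree at most
$2^{K+2}q$. There are $q/2$ unknowns. Cramer's rule gives a solution
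$\alpha_j=P_j/P_0$ with polynomials in $t$ satisfying
\begin{equation}\label{degree}
\deg P_j\leq2^{K+1}q^2 .
\end{equation}
By the minimality of $q$, one has $P_q\neq0$.

\textit{Step 4: $P_q(\zeta_A)=0$ for each of these matchings.} Let $E:=E_A$. At
$t=\zeta_A$ the matrix $\Sigma_E$ is singular, but by Steps 1 and 2 all $\Sigma_B$
with $B\subsetneq E$ are non-singular. So all $m_{i|B}$ and $R_B$ with
$B\subsetneq E$ are finite there. A null vector $\lambda$ of $\Sigma_E$ is given by
\[
\lambda\cdot U_E=\frac{U_e-\Sigma_{eA}\Sigma_A^{-1}U_A}{\sigma_A}
+\frac{U_{e'}-\Sigma_{e'A}\Sigma_A^{-1}U_A}{\sigma_A'},
\]
read as an identity of coefficients. The germ $\lambda\cdot m_E$ is not $0$, since
it equals $2$ at $x=0$. The adjugate of $\Sigma_E$ at $t=\zeta_A$ is a non-zero
multiple of $\lambda\lambda^T$. Hence $R_E$ has a pole at $\zeta_A$.

Put $w:=\sum\prod_lm_{i_l|B_{l-1}}$, with the sum over all orderings of $E$ as in
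(\ref{IB}). At $t=\zeta_A$, the relation $\lambda^T\Sigma_E=0$ gives
\[
\sum_{i\in E\setminus B}\lambda_i\,m_{i|B}=\lambda\cdot m_E
\qquad\text{for all }B\subsetneq E .
\]
Summing successively over $i_{K+2},i_{K+1},\ldots,i_1$, we get
$w\prod_i\lambda_i=(\lambda\cdot m_E)^{K+2}$. Thus $w\neq0$ at $\zeta_A$.

By (\ref{IB}), $I_E^{(K+2+2j)}(0)$ is a polynomial in $R_E$ of degree at most $j$
whose coefficients are finite at $\zeta_A$. The coefficient of $R_E^j$ is $w$ times
a non-zero number. The derivatives of $I_E$ of order less than $K+2$ vanish at $0$.
Since $\gamma_E=0$, we have $\sum_{j=2,4,\ldots,q}P_jI_E^{(j)}(0)=0$. Divide this
equation by $R_E^{(q-K-2)/2}$ and evaluate at $\zeta_A$. This gives $P_q(\zeta_A)=0$.

Steps 2 and 4 and (\ref{degree}) yield $2^{K+1}q^2\geq(2\Delta)^K$. Hence
$q_d^2\geq\frac12\lfloor\sqrt d\rfloor^K$ with $K\geq d/100-2$.
\end{proof}

This completes the proof of Theorem \ref{valuethm}.

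\paragraph{Concluding remarks.} Above $H_d$, the exponents in Theorems
\ref{upperthm} and \ref{lowerthm} agree if $d=2$, and for every $d$ if
$(q_d+1)\eps\geq\frac12$. They agree for all $H>H_d$ whenever $Q_d\leq q_d+1$. We
have not decided whether this inequality holds for $d\geq3$, and we do not know a
closed formula for $q_d$. All results are asymptotic in $n$ for fixed $d$; we make
no claim about the sample sizes at which $\widehat H_n$ outperforms the ZC
estimator.

\begin{thebibliography}{99}

\bibitem{Arcones} Arcones,~M.~A., Limit theorems for nonlinear functionals of a
stationary Gaussian sequence of vectors. \textit{Ann. Probab.} 22 (1994), 2242-74.

\bibitem{BandtPompe} Bandt,~C. and Pompe,~B., Permutation entropy: A natural
complexity measure for time series. \textit{Phys. Rev. Lett.} 88 (2002), 174102.

\bibitem{BandtShiha} Bandt,~C. and Shiha,~F., Order patterns in time series.
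\textit{J. Time Ser. Anal.} 28 (2007), 646-65.

\bibitem{BardetSurgailis} Bardet,~J.-M. and Surgailis,~D., Measuring the roughness
of random paths by increment ratios. \textit{Bernoulli} 17 (2011), 749-80.

\bibitem{BertrandBeukers} Bertrand,~D. and Beukers,~F., \'Equations
diff\'erentielles lin\'eaires et majorations de multiplicit\'es.
\textit{Ann. Sci. \'Ecole Norm. Sup.} 18 (1985), 181-92.

\bibitem{Betken} Betken,~A., Buchsteiner,~J., Dehling,~H., M\"unker,~I.,
Schnurr,~A. and Woerner,~J.~H.~C., Ordinal patterns in long-range dependent time
series. \textit{Scand. J. Stat.} 48 (2021), 969-1000.

\bibitem{Cohen} Cohen,~S., Gamboa,~F., Lacaux,~C. and Loubes,~J.-M., LAN property
for some fractional type Brownian motion. \textit{ALEA} 10 (2013), 91-106.

\bibitem{DDMS} Deneufch\^atel,~M., Duchamp,~G.~H.~E., Hoang Ngoc Minh,~V. and
Solomon,~A.~I., Independence of hyperlogarithms over function fields via algebraic
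combinatorics. \textit{Lecture Notes in Comput. Sci.} 6742 (2011), 127-39.

\bibitem{DobrushinMajor} Dobrushin,~R.~L. and Major,~P., Non-central limit theorems
for non-linear functionals of Gaussian fields.
\textit{Z. Wahrsch. Verw. Gebiete} 50 (1979), 27-52.

\bibitem{HoHsing} Ho,~H.-C. and Hsing,~T., Limit theorems for functionals of moving
averages. \textit{Ann. Probab.} 25 (1997), 1636-69.

\bibitem{HoSun} Ho,~H.-C. and Sun,~T.~C., A central limit theorem for
noninstantaneous filters of a stationary Gaussian process.
\textit{J. Multivariate Anal.} 22 (1987), 144-55.

\bibitem{IstasLang} Istas,~J. and Lang,~G., Quadratic variations and estimation of
the local H\"older index of a Gaussian process.
\textit{Ann. Inst. H. Poincar\'e Probab. Statist.} 33 (1997), 407-36.

\bibitem{KoyamaTakemura} Koyama,~T. and Takemura,~A., Calculation of orthant
probabilities by the holonomic gradient method.
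\textit{Japan J. Indust. Appl. Math.} 32 (2015), 187-204.

\bibitem{McDonald} McDonald,~D.~R., On local limit theorem for integer-valued random
variables. \textit{Theory Probab. Appl.} 24 (1979), 613-19.

\bibitem{NNP} Nourdin,~I., Nualart,~D. and Poly,~G., Absolute continuity and
convergence of densities for random vectors on Wiener chaos.
\textit{Electron. J. Probab.} 18 (2013), no.~22.

\bibitem{Plackett} Plackett,~R.~L., A reduction formula for normal multivariate
integrals. \textit{Biometrika} 41 (1954), 351-60.

\bibitem{SinnKeller08} Sinn,~M. and Keller,~K., Estimation of ordinal pattern
probabilities in fractional Brownian motion. arXiv:0801.1598 (2008).

\bibitem{SinnKeller11} Sinn,~M. and Keller,~K., Estimation of ordinal pattern
probabilities in Gaussian processes with stationary increments.
\textit{Comput. Statist. Data Anal.} 55 (2011), 1781-90.

\bibitem{Taqqu} Taqqu,~M.~S., Convergence of integrated processes of arbitrary
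Hermite rank. \textit{Z. Wahrsch. Verw. Gebiete} 50 (1979), 53-83.

\bibitem{UnakafovKeller} Unakafov,~A.~M. and Keller,~K., Conditional entropy of
ordinal patterns. \textit{Physica D} 269 (2014), 94-102.

\bibitem{VarchenkoGelfand} Varchenko,~A.~N. and Gelfand,~I.~M., Heaviside functions
of a configuration of hyperplanes. \textit{Funct. Anal. Appl.} 21 (1987), 255-70.

\end{thebibliography}
\end{document}
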